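# A Short Proof of Convergence for the Particle PHD Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Probability Hypothesis Density (PHD) filter tracks a varying number of targets by propagating an intensity measure, which in practice is approximated by particles. Clark and Bell gave a mean square error bound for this approximation and showed that it converges weakly almost surely. This article obtains both results from one three-line induction on an exponential moment of the error. The key observation is that the error after the nonlinear data update is at most the largest of finitely many errors before it, each taken against a nonrandom test function. The results concern a fixed time and a fixed measurement sequence for which the recursion is defined. They assume bounded likelihoods and importance ratios, multinomial resampling, a birth sample at least proportional to the number of particles per target, and a particle count that is not rounded down to zero. No continuity assumptions are needed.**

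## I. Introduction

The PHD filter of Mahler [1] replaces the multiple-target posterior by an approximation to its first moment. Vo, Singh and Doucet [2] gave a Sequential Monte Carlo implementation. Clark and Bell [3], adapting the methods surveyed by Crisan and Doucet [4], bounded its mean square error by a constant over the number of particles. They obtained almost-sure weak convergence by a second induction, using fourth moments and continuity.

Johansen *et al.* [5] proved $L^p$ bounds and deduced almost-sure convergence from them. Caron *et al.* [6] obtained moment and exponential bounds from Lipschitz estimates for the nonlinear semigroup. For single-target filters, a compact version of the mean square argument is given in [7], [8]. These proofs bound the moments of each sampling error and add the bounds using Minkowski's inequality.

We follow the expectation of the *exponential* of the error instead. Each sampling step multiplies this quantity by a factor that Hoeffding's lemma [9] controls. The data update replaces the error by a maximum of linear functionals, and the exponential of a maximum is at most the sum of the exponentials. The same quantity therefore passes through every stage of the algorithm, and a single bound on it gives both theorems.

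Several ingredients are borrowed. Removing conditional exponential moments one at a time is Azuma's method [10], and such moments are used for particle models by Del Moral and Rio [11]. The identity for a difference of ratios in Appendix I-B is standard [3], [4]. Douc *et al.* [12], [13] prove exponential bounds for single-target filters by induction on tail probabilities, splitting the deviation event at each stage. What we add is the reduction of the PHD update to a maximum over signs (Lemma 2), and the induction that it permits (Lemma 3).

Sections II and III fix the notation and the model, and Section IV gives the algorithm. The results are stated in Section V and discussed in Section VI. All proofs are in the appendices.

## II. Point Processes

A random finite set of targets $X\subset\mathbb R^d$ has an *intensity measure* $A\mapsto E|X\cap A|$, whose total mass is the expected number of targets. We treat each PHD as a finite measure of this kind, and identify a density with the measure it defines.

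Let $B(\mathbb R^d)$ be the set of bounded Borel functions, with supremum norm $\|\cdot\|$. For a finite signed measure $\mu$, write $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$. Finite measures $\mu^N$ converge *weakly* to $\mu$ if $\langle\mu^N,\varphi\rangle\to\langle\mu,\varphi\rangle$ for all bounded continuous $\varphi$.

## III. Multiple Target Tracking Model

At time $t\ge1$ the sensor returns a finite set $Z_t$ of $m_t$ measurements. These sets are fixed throughout, so probabilities and expectations refer only to the random draws of the algorithm.

The model consists of the following nonnegative measurable functions:

- $\gamma_t$, the intensity of spontaneous births;
- $\phi_t(y,x)$, the intensity at $y$ of the surviving and spawned targets that arise from a target at $x$;
- $\nu=1-P_D$, the probability of a missed detection;
- $\psi_{t,z}(x)=P_D(x)g(z|x)$, where $g$ is the single-target likelihood;
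- $\kappa_t$, the clutter intensity.

### A. The PHD Filter

Put $(\phi_t\varphi)(x)=\int\varphi(y)\phi_t(y,x)\,dy$. Starting from a measure $D_{0|0}$, the filter is defined by

$$\langle D_{t|t-1},\varphi\rangle=\langle D_{t-1|t-1},\phi_t\varphi\rangle+\langle\gamma_t,\varphi\rangle,\qquad D_{t|t}=\Psi_tD_{t|t-1}. \tag{1}$$

The update $\Psi_t$ acts on a finite nonnegative measure $\mu$ by

$$\langle\Psi_t\mu,\varphi\rangle=\langle\mu,\nu\varphi\rangle+\sum_{z\in Z_t}\frac{\langle\mu,\psi_{t,z}\varphi\rangle}{\kappa_t(z)+\langle\mu,\psi_{t,z}\rangle}, \tag{2}$$

with $0/0$ read as $0$. We write $T_t=\langle D_{t|t},1\rangle$.

## IV. Particle PHD Filter Algorithm

We use the algorithm of [3]. Its parameters are $N\ge1$, the number of particles per target, and $M\ge1$, the number of birth particles. When the estimated number of targets is $\hat T_t$, it keeps

$$N_t=N\max\{1,\operatorname{int}(\hat T_t)\} \tag{3}$$

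particles, where $\operatorname{int}$ denotes the nearest integer. The maximum with $1$ is absent from [3], and Section V-A explains why it is needed. Within each step, the draws are independent given the past. Particles drawn from a measure of mass zero are placed arbitrarily.

**Step 0: *Initialization.*** Set $\hat T_0=T_0$. Draw $N_0$ particles $x_0^{(i)}$ from $D_{0|0}/T_0$, each with weight $T_0/N_0$. Call the resulting measure $\hat D_{0|0}$.

**Step 1: *Prediction, for $t\ge1$.*** For $i\le N_{t-1}$, draw $\tilde x_t^{(i)}$ from a proposal density $q_t(\cdot|x_{t-1}^{(i)},Z_t)$. Draw $M$ further particles from a proposal density $p_t(\cdot|Z_t)$. The weights of the two kinds of particle are respectively

$$\frac{\hat T_{t-1}}{N_{t-1}}\,\frac{\phi_t(\tilde x_t^{(i)},x_{t-1}^{(i)})}{q_t(\tilde x_t^{(i)}|x_{t-1}^{(i)},Z_t)}\qquad\text{and}\qquad\frac1M\,\frac{\gamma_t(\tilde x_t^{(i)})}{p_t(\tilde x_t^{(i)}|Z_t)}. \tag{4}$$

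Call the resulting measure $\hat D_{t|t-1}$.

**Step 2: *Update.*** Reweight the particles to form $\tilde D_{t|t}=\Psi_t\hat D_{t|t-1}$, and set $\hat T_t=\langle\tilde D_{t|t},1\rangle$.

**Step 3: *Resampling.*** Draw $N_t$ particles $x_t^{(i)}$ from $\tilde D_{t|t}/\hat T_t$, each with weight $\hat T_t/N_t$. Call the resulting measure $\hat D_{t|t}$. This is the measure denoted $D^{N_t}_{t|t}$ in [3].

## V. Convergence for the Particle PHD Filter Algorithm

Throughout, we write

$$\Delta_t=\hat D_{t|t}-D_{t|t},\qquad n=\min\{N,M\}.$$

### A. Criteria for Convergence

The first two conditions below are always in force. The third is used only where stated.

- **(C1)** The mass $T_0$ is finite, each $\psi_{t,z}$ is bounded, and the denominators $\ell_{t,z}=\kappa_t(z)+\langle D_{t|t-1},\psi_{t,z}\rangle$ of the exact filter are positive.
- **(C2)** There are positive constants $B_1,B_2$ with $\gamma_t\le B_1p_t$ and $\phi_t\le B_2q_t$ pointwise.
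- **(C3)** $M\ge\rho N$ for a fixed $\rho\in(0,1]$.

Integrating (C2) gives $\langle\gamma_t,1\rangle\le B_1$ and $\|\phi_t\varphi\|\le B_2\|\varphi\|$.

Condition (C3) and the maximum in (3) make explicit two requirements on the particle numbers. First, the birth error does not vanish in general unless $M$ grows. The proof in [3] uses this when it absorbs a term of order $1/M$ into one of order $1/(N_{t-1}+M)$.

Second, the theorems are false in general for the rule $N_t=N\operatorname{int}(\hat T_t)$. For example, take $T_0=1$, $P_D=0$, no measurements, no spawning, and survival probability $2/5$. Let $q_t$ be the motion density, let $\gamma_1=0$, and let $\gamma_2=p_2$ be a probability density. Then $\hat T_1=2/5$ and all particles are discarded. For every $N$ we get $\hat T_2=1$, whereas $T_2=29/25$. The Corollary in Section V-C covers this rule when the exact masses exceed $1/2$.

### B. Convergence of the Mean Square Errors

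Define the nonrandom numbers

$$b_0=1+T_0,\qquad b_t=B_2b_{t-1}+B_1+m_t.$$

Prediction, whether exact or sampled, turns a mass $T$ into a mass of at most $B_2T+B_1$. The update (2) adds at most $1$ per measurement, and resampling preserves mass. Hence, in every run,

$$T_t\le b_t,\qquad \hat T_t\le b_t,\qquad N\le N_t\le(b_t+1)N. \tag{5}$$

The first lemma treats the three random steps together.

**Lemma 1**
Let $\mu$ be the output of Step 0, 1 or 3 at time $t$. Let $\mathcal F$ be the σ-algebra generated by all draws before that step, and let $\bar\mu=E[\mu|\mathcal F]$. For every $\varphi\in B(\mathbb R^d)$,

$$E\big[e^{\langle\mu-\bar\mu,\varphi\rangle}\,\big|\,\mathcal F\big]\le\exp\Big(\frac{b_t^2\|\varphi\|^2}{2n}\Big). \tag{6}$$

Moreover, $\bar\mu=D_{0|0}$ in Step 0, $\bar\mu=\tilde D_{t|t}$ in Step 3, and $\langle\bar\mu,\varphi\rangle=\langle\hat D_{t-1|t-1},\phi_t\varphi\rangle+\langle\gamma_t,\varphi\rangle$ in Step 1.

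The second lemma is deterministic. Put

$$G_t=\nu+\sum_{z\in Z_t}\frac{\psi_{t,z}}{\ell_{t,z}},\qquad L_t=2\|G_t\|.$$

**Lemma 2**
For $\varphi\in B(\mathbb R^d)$ and each of the $2^{m_t}$ sign vectors $\sigma\in\{-1,1\}^{Z_t}$, let

$$h_\sigma=G_t\varphi+\|\varphi\|\sum_{z\in Z_t}\sigma_z\frac{\psi_{t,z}}{\ell_{t,z}}.$$

Then $\|h_\sigma\|\le L_t\|\varphi\|$, and every finite nonnegative measure $\mu$ satisfies

$$\langle\Psi_t\mu-D_{t|t},\varphi\rangle\le\max_\sigma\,\langle\mu-D_{t|t-1},h_\sigma\rangle. \tag{7}$$

The functions $h_\sigma$ do not depend on $\mu$, so they can be passed to an induction hypothesis. Let $k_t=m_1+\dots+m_t$, with $k_0=0$, and let

$$v_0=b_0^2,\qquad v_t=b_t^2+L_t^2\,(b_t^2+B_2^2v_{t-1}).$$

**Lemma 3**
For all $t\ge0$ and $\varphi\in B(\mathbb R^d)$,

$$E\,e^{\langle\Delta_t,\varphi\rangle}\le2^{k_t}\exp\Big(\frac{v_t\|\varphi\|^2}{2n}\Big). \tag{8}$$

**Theorem 1**
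Assume (C1) and (C2). For all $t\ge0$ and $\varphi\in B(\mathbb R^d)$,

$$E\big[\langle\Delta_t,\varphi\rangle^2\big]\le2(k_t+2)v_t\,\frac{\|\varphi\|^2}{n}. \tag{9}$$

If (C3) also holds, put $c_{t|t}=2(k_t+2)(b_t+1)v_t/\rho$. Then

$$E\Big[\big(\langle\hat D_{t|t},\varphi\rangle-\langle D_{t|t},\varphi\rangle\big)^2\Big]\le c_{t|t}\frac{\|\varphi\|^2}{N_t} \tag{10}$$

for every value that the random number $N_t$ can take. Also $E[N_t\langle\Delta_t,\varphi\rangle^2]\le c_{t|t}\|\varphi\|^2$.

The constant $c_{t|t}$ does not depend on $N$, $M$ or $\varphi$.

### C. Convergence of Empirical Measures

Consider one run of the algorithm for each $N=1,2,\dots$, all defined on a common probability space. The dependence between different runs is arbitrary.

**Theorem 2**
Assume (C1)–(C3). For every $t\ge0$, almost surely $\hat D_{t|t}$ converges weakly to $D_{t|t}$ as $N\to\infty$.

**Corollary**
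Assume (C1)–(C3), and suppose that $T_s>1/2$ for $0\le s\le t$. Then (10), with a larger constant, and Theorem 2 also hold at time $t$ for the rule $N_s=N\operatorname{int}(\hat T_s)$. Here an empty particle set represents the zero measure, and (10) is void when $N_t=0$.

## VI. Discussion

Theorems 1 and 2 are the two theorems of [3], with the requirements on particle numbers made explicit. The proof uses no Marcinkiewicz–Zygmund or Minkowski inequality, no fourth-moment expansion, and no semigroup estimate. Birth particles need no separate argument, and the random particle count is handled by conditioning. There is no second induction for almost-sure convergence, so the Feller property and the continuity of the likelihood assumed in [3] are not needed.

Besides multinomial resampling, the criteria of [3] include a moment condition on offspring numbers. Its role there is to ensure that $\langle\hat D_{t|t}-\tilde D_{t|t},\varphi\rangle\to0$ almost surely. Appendix II-C shows that Theorem 2 holds for any equally weighted resampling scheme with this property.

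The constants may grow rapidly with $t$, and the test functions must be bounded. We do not recover the central limit theorem of [5], or the time-uniform estimates that [6] obtains under stability assumptions.

## Appendix I: Proofs of Mean Square Error Bounds

We use Hoeffding's lemma [9] in the following form: if $|Y|\le w$, then

$$E\,e^{Y-EY}\le e^{w^2/2}. \tag{11}$$

To see this, let $\Lambda(\theta)=\log Ee^{\theta(Y-EY)}$. Then $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''(\theta)$ is the variance of $Y$ under an exponentially tilted law. Hence $\Lambda''\le w^2$ and $\Lambda(1)\le w^2/2$.

### A. Proof of Lemma 1

The conditional means are immediate in Steps 0 and 3. In Step 1 they follow by integrating the weights (4) against the proposal densities.

Given $\mathcal F$, the number of particles is fixed, and $\langle\mu,\varphi\rangle$ is a sum of independent terms, one for each particle. The $i$th term has absolute value at most $w_i\|\varphi\|$, with $w_i$ as follows.

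- In Steps 0 and 3, $w_i=\hat T_t/N_t$. By (5), $\sum_iw_i^2=\hat T_t^2/N_t\le b_t^2/n$.
- In Step 1, $w_i$ is $B_2\hat T_{t-1}/N_{t-1}$ or $B_1/M$. By (5), $\sum_iw_i^2\le(B_2^2b_{t-1}^2+B_1^2)/n\le b_t^2/n$.

Applying (11) to each term and multiplying gives (6). ∎

### B. Proof of Lemma 2

Since $\nu$ and $\psi_{t,z}$ are nonnegative, $|h_\sigma|\le2G_t\|\varphi\|$, which is the norm bound.

Let $\eta=\mu-D_{t|t-1}$, and let $a_z$ be the fraction indexed by $z$ in (2). Then $|a_z|\le\|\varphi\|$. The denominator of $a_z$ is $\ell_{t,z}+\langle\eta,\psi_{t,z}\rangle$, so

$$a_z\ell_{t,z}=\langle\mu,\psi_{t,z}\varphi\rangle-a_z\langle\eta,\psi_{t,z}\rangle.$$

This also holds when the denominator vanishes, since the numerator then vanishes too. Divide by $\ell_{t,z}$, substitute into (2), and subtract $\langle D_{t|t},\varphi\rangle=\langle D_{t|t-1},G_t\varphi\rangle$. The result is

$$\langle\Psi_t\mu-D_{t|t},\varphi\rangle=\langle\eta,G_t\varphi\rangle-\sum_{z\in Z_t}a_z\frac{\langle\eta,\psi_{t,z}\rangle}{\ell_{t,z}}.$$

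The right side is at most $\langle\eta,h_\sigma\rangle$ when each $\sigma_z$ is chosen so that $\sigma_z\langle\eta,\psi_{t,z}\rangle\ge0$. ∎

### C. Proof of Lemma 3

For $t=0$, (8) is Lemma 1 for Step 0. Suppose that (8) holds at time $t-1$ for every test function. Fix $\varphi$ and put $s=\|\varphi\|^2/(2n)$. Going backwards through Steps 3, 2 and 1,

$$\begin{aligned}
E\,e^{\langle\Delta_t,\varphi\rangle}
&\le e^{b_t^2s}\;E\,e^{\langle\tilde D_{t|t}-D_{t|t},\,\varphi\rangle}\\
&\le e^{b_t^2s}\sum_\sigma E\,e^{\langle\hat D_{t|t-1}-D_{t|t-1},\,h_\sigma\rangle}\\
&\le e^{(1+L_t^2)b_t^2s}\sum_\sigma E\,e^{\langle\Delta_{t-1},\,\phi_th_\sigma\rangle}.
\end{aligned}$$

The first line conditions on the draws before Step 3 and applies (6). The second is (7), with the maximum of the exponentials bounded by their sum. The third conditions on the draws before Step 1 and applies (6) to $h_\sigma$. In that line the birth term of the conditional mean cancels the birth term of (1).

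The $2^{m_t}$ functions $\phi_th_\sigma$ are nonrandom and have norm at most $B_2L_t\|\varphi\|$. By the induction hypothesis, each expectation in the last sum is at most $2^{k_{t-1}}\exp(v_{t-1}B_2^2L_t^2s)$. The whole expression is therefore at most $2^{k_t}e^{v_ts}$. ∎

### D. Proof of Theorem 1

By homogeneity we may assume $\|\varphi\|\le1$. For $\varepsilon>0$, apply (8) to $\pm(n\varepsilon/v_t)\varphi$. Markov's inequality gives

$$P\big(|\langle\Delta_t,\varphi\rangle|\ge\varepsilon\big)\le2^{k_t+1}\exp\Big(-\frac{n\varepsilon^2}{2v_t}\Big). \tag{12}$$

Hence

$$E\big[\langle\Delta_t,\varphi\rangle^2\big]\le\int_0^\infty\min\big\{1,\,2^{k_t+1}e^{-nu/(2v_t)}\big\}\,du=\frac{2v_t}{n}\big(1+(k_t+1)\log2\big),$$

which implies (9). Under (C3), the bounds (5) give $n\ge\rho N\ge\rho N_t/(b_t+1)$ in every run. The other two assertions follow. ∎

## Appendix II: Proofs of Weak Convergence

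### A. Proof of Theorem 2

Since $n\ge\rho N$, the bound (12) is summable in $N$. By the Borel–Cantelli lemma, $\langle\Delta_t,\varphi\rangle\to0$ almost surely for each fixed $\varphi\in B(\mathbb R^d)$.

It remains to choose one null set for all continuous $\varphi$, which is a standard step. Almost surely, convergence holds simultaneously for the constant $1$ and for the indicators of the countably many half-open dyadic cubes. Fix such an outcome.

Every open set $U$ is a countable disjoint union of these cubes, so Fatou's lemma gives $\liminf_N\hat D_{t|t}(U)\ge D_{t|t}(U)$. For bounded continuous $f\ge0$, apply this to $U=\{f>u\}$ and integrate over $u>0$. Fatou's lemma then gives

$$\liminf_N\,\langle\hat D_{t|t},f\rangle\ge\langle D_{t|t},f\rangle.$$

For bounded continuous $\varphi$, take $f=\|\varphi\|\pm\varphi$. Since the total masses converge, we obtain $\langle\Delta_t,\varphi\rangle\to0$. ∎

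### B. Proof of the Corollary

For each $N$, run the two rules with the same draws until their particle counts first differ. They agree through time $t$ unless the run using (3) has $\hat T_s\le1/2$ for some $s\le t$. Since $\hat T_s-T_s=\langle\Delta_s,1\rangle$, (12) bounds the probability of this event by

$$\pi_N=\sum_{s=0}^t2^{k_s+1}\exp\Big(-\frac{\rho N(T_s-1/2)^2}{2v_s}\Big).$$

The upper bounds in (5) hold for both rules, so the error is always at most $2b_t\|\varphi\|$. Changing the rule thus adds at most $4b_t^2\|\varphi\|^2\pi_N$ to the mean square error, and at most $\pi_N$ to the probability in (12). As $\pi_N$ decays exponentially in $N$, the conclusions follow as in Appendices I-D and II-A. ∎

### C. Other Resampling Schemes

Assume (C1)–(C3). Replace Step 3 by any scheme that returns $N_t$ particles of weight $\hat T_t/N_t$, and for which $\langle\hat D_{t|t}-\tilde D_{t|t},\varphi\rangle\to0$ almost surely for each $t\ge1$ and $\varphi\in B(\mathbb R^d)$.

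The bounds (5) still hold, as does Lemma 1 for Steps 0 and 1. By (6), Markov's inequality and the Borel–Cantelli lemma, the sampling errors of those two steps tend to zero almost surely for each test function. Lemma 2, applied to $\pm\varphi$, bounds the absolute error after the update by the largest of finitely many absolute errors before it, against nonrandom test functions. Induction on $t$ now gives $\langle\Delta_t,\varphi\rangle\to0$ almost surely for each $\varphi$. The rest of Appendix II-A is unchanged. ∎
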